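\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}{\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}

\newcommand{\G}{\Gamma}
\newcommand{\pd}{\partial}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Tm}{T_{max}}

\begin{document}
\title{Sharp long-horizon thresholds for the meeting time Mean Field Game on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Camilli, Carlini and Marchi \cite{ccm} proved that the game ``What time does the meeting start?'' has an equilibrium on a network, for regular data and a finite horizon. Keeping their quadratic running cost and constant diffusion, we extend this theorem to initial measures and continuous costs, and we prove uniqueness for their system whenever the lateness and waiting costs are nondecreasing. The main results concern cost-minimizing agents, whose Hamiltonian has the opposite sign. Assume a convex reputation cost of slope at least $\alpha$, a waiting cost of slope at most $\gamma$ and a lateness cost with nonnegative, polynomially bounded slope. In normalized units, the infinite horizon game has an equilibrium for all such data if and only if $\gamma-\alpha\le\lambda_1$, the principal Dirichlet eigenvalue of the network. The equilibrium is unique for all such data and all sufficiently long horizons if and only if $\gamma-\alpha\le\Lambda$, a finite constant of the network. We show that $\Lambda=\lambda_1$ on every tree, while on every graph with a cycle suitable lengths and weights make $\Lambda$ arbitrarily negative.
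\end{abstract}
\begin{description}
\item[{\bf MSC 2020}:] 91A16, 35R02, 49N80, 60J60.
\item[{\bf Keywords}:] networks, mean field games, quorum rule, uniqueness, hitting times, log-concavity.
\end{description}

\section{Introduction}
In the model ``What time does the meeting start?'' of Gu\'eant, Lasry and Lions \cite{gll}, a continuum of agents walks towards a meeting which begins once a given fraction of them has arrived. Each agent pays for speed, for arriving after the scheduled time (reputation), for missing the actual start (lateness) and for arriving before it (waiting). An equilibrium is a starting time $T$ which is reproduced by the optimal behavior of agents who expect it. This is one of the simplest Mean Field Games (MFG) in the sense of \cite{ll}.

An equilibrium was obtained by Brouwer's theorem in \cite{gll} in one space dimension, and by Camilli, Carlini and Marchi \cite[Theorems 4.1 and 4.2]{ccm} on a network. The latter result needs a finite horizon, regular costs and an initial density with H\"older second derivatives which satisfies one of two conditions at the meeting point. Uniqueness is stated in \cite[Proposition 4.1]{ccm} only when there is no lateness cost. Swiecicki, Gobron and Ullmo \cite{sgu} solved the equations explicitly on the half-line for piecewise linear costs and described $T$ in several asymptotic regimes. A general theory of second order MFG on networks has since been developed \cite{cm,adlt1,adlt2,bc}. Its uniqueness theorems assume a monotone coupling through the running cost, and do not cover a quorum rule. Without monotonicity, games of timing may have several equilibria \cite{n}. To our knowledge, no sharp condition for uniqueness in the meeting problem was available, even on an interval.

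Two versions of the problem have to be distinguished. Minimizing the cost described in \cite{ccm} produces the term $-\frac12|\pd_xu|^2$ in the Hamilton-Jacobi-Bellman equation, as in \cite[eq.~(6)]{sgu}. The system analyzed in \cite{ccm} carries the opposite sign, which makes the final cost act as a reward. The sign is irrelevant for existence on a finite horizon, but decisive for uniqueness. We treat both.

Theorem \ref{T1} gives existence on a finite horizon, for either sign, for continuous costs and any initial probability measure which does not charge the meeting point. For the sign of \cite{ccm} it gives uniqueness as soon as the lateness and waiting costs are nondecreasing.

The main results concern minimizing agents. Suppose that the reputation cost is convex with slope at least $\alpha$, that the waiting cost has slope at most $\gamma$, and that the slope of the lateness cost is nonnegative and polynomially bounded. In the normalization $\kappa=-1$ of Section \ref{S2}, we prove the following.
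\begin{itemize}
\item With infinite horizon, an equilibrium exists for all such costs, all quorums and all initial measures if and only if $\gamma-\alpha\le\lambda_1$. Here $\lambda_1$ is the first eigenvalue of the network with a Dirichlet condition at the meeting point (Theorem \ref{T2}).
\item Every network has a finite constant $\Lambda\le\lambda_1$ with the following property. If $\gamma-\alpha\le\Lambda$, there is exactly one equilibrium when the horizon is infinite or exceeds a bound independent of the initial measure. If $\gamma-\alpha>\Lambda$, some data have at least three equilibria for all long finite horizons (Theorem \ref{T3}).
\item On every tree $\Lambda=\lambda_1$. On every graph with a cycle, $\Lambda$ is arbitrarily negative for suitable lengths and weights of the arcs (Theorem \ref{TL}).
\end{itemize}
None of the three costs is required to be small. The restriction on the horizon cannot be removed (Remark \ref{Rhor}). The method also gives uniqueness on the half-line for all the parameters considered in \cite{sgu} (Corollary \ref{Chalf}).

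Our starting point is that the optimal arrival law is a reweighting of the hitting law of the uncontrolled process. On the half-line this appears in \cite{sgu}, where it is noted that it could give another proof of existence, and in \cite{bcz} for tournament games. The new step is to show that uniqueness is governed by the log-concavity of an exponentially weighted distribution function of the hitting time, and to determine when this property holds on a network.

Section \ref{S2} sets up the model. Section \ref{S3} studies hitting times and the constant $\Lambda$. The results on the game are proved in Section \ref{S4}, and Section \ref{S5} gives explicit examples. Two technical proofs are deferred to the Appendix.

\vskip 8pt
\textbf{Notations:}
A network $\G$ is a connected metric graph with finitely many vertices $v_i$ and arcs $e_j$. Each arc has two distinct endpoints, a length $l_j\in(0,\infty)$ and a weight $\rho_j>0$. Parallel arcs are allowed, and two of them form a cycle. The measure $d\rho$ equals $\rho_j\,dx$ on $e_j$. We write $Inc_i$ for the set of indices of the arcs incident to $v_i$, and $\pd_jf(v_i)$ for the derivative at $v_i$ in the direction entering $e_j$.

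The meeting takes place at a vertex $v_0$ with a single incident arc $e_0$, and $\rho_0=1$. We set $\G^*=\G\setminus\{v_0\}$ and denote by $d(x)$ the distance from $x$ to $v_0$. A function $f$ satisfies the \emph{Kirchhoff condition} if it is continuous on $\G$ and
\begin{equation}\label{kir}
\sum_{j\in Inc_i}\rho_j\,\pd_jf(v_i)=0\qquad\text{for all }v_i\ne v_0 .
\end{equation}
In the networks of \cite{ccm} all weights equal $1$ and $v_0$ is the only vertex of degree one.

\section{The model problem}\label{S2}
The data are a scheduled time $t_0>0$, a horizon $\Tm>t_0$, a quorum $\theta\in(0,1)$, a Borel probability measure $m_0$ on $\G^*$, and continuous functions $c_1,c_2,c_3:\R\to[0,\infty)$ which vanish on $(-\infty,0]$. These assumptions hold throughout the paper. If the meeting starts at $T$, arriving at time $s$ costs
\[
c_T(s)=c_1(s-t_0)+c_2(s-T)+c_3(T-s).
\]
The three terms are the reputation, lateness and waiting costs.

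Inside the arcs an agent follows $dX=a\,dt+\sqrt2\,dW$, where $a$ is the control. At a vertex $v_i\ne v_0$ the agent enters $e_j$ with probability proportional to $\rho_j$ (see \cite{fs}). Let $\tau$ be the hitting time of $v_0$. For a parameter $\kappa\neq0$ we consider the system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
\pd_tu+\pd_x^2u+\kappa|\pd_xu|^2=0&\text{in the arcs, }0<t<\Tm,\\[4pt]
\pd_tm-\pd_x^2m+2\kappa\,\pd_x(m\,\pd_xu)=0\quad&\text{in the arcs, }0<t<\Tm,\\[4pt]
u(v_0,t)=c_T(t),\quad m(v_0,t)=0,\\[4pt]
u(\cdot,\Tm)=c_T(\Tm),\quad m(\cdot,0)\,d\rho=m_0,
\end{array}\right.
\end{equation}
with the Kirchhoff condition for $u$ and $m$. For $\kappa<0$ it describes agents who minimize
\[
\E\Big[\int_0^{\tau\wedge\Tm}\frac{a(t)^2}{4|\kappa|}\,dt+c_T(\tau\wedge\Tm)\Big],
\]
so the running cost $\frac12a^2$ corresponds to $\kappa=-\frac12$. When $\kappa<0$ we also allow $\Tm=\infty$, and the final condition is then dropped.

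As in \cite{gll,ccm}, we set $\phi=e^{\kappa u}$ and $\psi=m/\phi$. Then \eqref{MFG} becomes
\begin{equation}\label{heat}
\left\{\begin{array}{lll}
\pd_t\phi+\pd_x^2\phi=0,\quad&\phi(v_0,t)=e^{\kappa c_T(t)},\quad&\phi(\cdot,\Tm)=e^{\kappa c_T(\Tm)},\\[4pt]
\pd_t\psi-\pd_x^2\psi=0,&\psi(v_0,t)=0,&\psi(\cdot,0)\,d\rho=m_0/\phi(\cdot,0),
\end{array}\right.
\end{equation}
again with the Kirchhoff condition. The fixed point theorems of \cite{ccm} concern system (2.9) of that paper, which is \eqref{heat} with $\kappa=1$.

Let $\PP_x$ and $\E_x$ refer to the uncontrolled process ($a=0$) started at $x$. Let $L$ be the self-adjoint operator $-\pd_x^2$ in $L^2(\G,d\rho)$ with \eqref{kir} and the Dirichlet condition at $v_0$. By the solution of \eqref{heat} we mean
\begin{equation}\label{sol}
\phi(x,t)=\E_x\big[e^{\kappa c_T((t+\tau)\wedge\Tm)}\big],\qquad
\psi(\cdot,t)=e^{-tL}\Big(\frac{m_0}{\phi(\cdot,0)}\Big).
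\end{equation}
These are the usual representation formulas, so under the hypotheses of \cite{ccm} they give the classical solution found there.

The fraction of agents arrived by time $s$ is
\begin{equation}\label{F}
F_T(s)=\int_0^s\pd_0m(v_0,t)\,dt=\int_0^se^{\kappa c_T(t)}\,\pd_0\psi(v_0,t)\,dt,
\end{equation}
and the quorum rule gives the starting time
\[
\Psi(T)=\inf\{s\in[t_0,\Tm):\ F_T(s)\ge\theta\},\qquad\inf\emptyset:=\Tm .
\]
An \emph{equilibrium} is a finite $T\in[t_0,\Tm]$ such that $\Psi(T)=T$.

\begin{Definition}
Let $\alpha,\gamma\ge0$. The costs belong to the class $\mathcal C(\alpha,\gamma)$ if their restrictions to $[0,\infty)$ are $C^1$ and, on $[0,\infty)$,
\[
c_1\text{ is convex},\qquad c_1'\ge\alpha,\qquad c_2'\ge0,\qquad c_3'\le\gamma,
\]
and $c_2'$ is bounded by a polynomial.
\end{Definition}
The basic example, used in \cite{sgu} and in the simulations of \cite{ccm}, is
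\begin{equation}\label{lin}
c_1(s)=\alpha s^+,\qquad c_2(s)=\beta s^+,\qquad c_3(s)=\gamma s^+\qquad(\beta\ge0).
\end{equation}

\section{The heat equation and hitting times on a network}\label{S3}
We recall some standard facts (see \cite{bk,mu}). The operator $L$ has an orthonormal basis of eigenfunctions $\chi_k$, with eigenvalues $\lambda_k>0$ of order $k^2$. Since $\G^*$ is connected, $\lambda_1$ is simple and we may take $\chi_1>0$ on $\G^*$. Set $b_k=\int_\G\chi_k\,d\rho$. Integrating the eigenvalue equation over $\G$ gives
\begin{equation}\label{bk}
\pd_0\chi_k(v_0)=\lambda_kb_k .
\end{equation}
Since $\PP_x(\tau>t)=(e^{-tL}1)(x)$, for $x\in\G^*$ the time $\tau$ has the density
\begin{equation}\label{p}
p(x,t)=\sum_k\lambda_kb_ke^{-\lambda_kt}\chi_k(x).
\end{equation}
For $\lambda>0$, the function $h_\lambda(x)=\E_xe^{-\lambda\tau}\in(0,1]$ equals $1-\lambda(L+\lambda)^{-1}1$. It is the unique solution of
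\begin{equation}\label{h}
\pd_x^2h=\lambda h\ \text{ in the arcs},\qquad h(v_0)=1,\qquad h\text{ satisfies the Kirchhoff condition}.
\end{equation}

\begin{Lemma}\label{Lq}
The function $q=p/\chi_1$ extends to a positive continuous function on $\G\times(0,\infty)$, analytic in $t$, with $\pd_tq$ continuous. Moreover:
\begin{itemize}
\item[i)] $e^{\lambda_1t}q\to\lambda_1b_1>0$ and $\pd_tq/q\to-\lambda_1$ as $t\to\infty$, uniformly on $\G$;
\item[ii)] $t\mapsto e^{\lambda_1t}q(v_0,t)$ is strictly decreasing;
\item[iii)] the law of $\tau$ under $\PP_x$ is weakly continuous in $x\in\G$, and equals $\delta_0$ at $v_0$.
\end{itemize}
\end{Lemma}
\begin{Proof}
On each arc $\chi_k$ is a sinusoid whose amplitude is bounded uniformly in $k$, and on $e_0$ it is a multiple of $\sin(\sqrt{\lambda_k}\,d(x))$. Hence $\chi_k/\chi_1$ extends continuously to $\G$ and is $O(\sqrt{\lambda_k})$. The regularity of $q$ and (i) follow from \eqref{p}, and (iii) follows from the continuity of $e^{-tL}1$. By \eqref{bk},
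\[
q(v_0,t)=\frac1{\lambda_1b_1}\sum_k\lambda_k^2b_k^2e^{-\lambda_kt}>0 .
\]
As $\chi_1$ is not constant, $b_k\ne0$ for some $k\ge2$, which gives (ii).

Finally, $p$ is a nonnegative solution of the heat equation. If $p(x,t)=0$ with $x$ inside an arc, the strong maximum principle and analyticity give $p(x,\cdot)\equiv0$, against (i). A zero at a vertex $v_i\ne v_0$ is then excluded by Hopf's lemma and \eqref{kir}.
\end{Proof}

For $\mu\in\R$, $x\in\G^*$ and $t>0$ we set
\[
P_\mu(x,t)=\int_0^te^{\mu r}p(x,r)\,dr,\qquad
\eta_\mu(x,t)=\frac{\pd_tP_\mu(x,t)}{P_\mu(x,t)} .
\]
\begin{Definition}
A number $\mu$ is \emph{admissible} if $P_\mu(x,\cdot)$ is log-concave on $(0,\infty)$, that is, $\eta_\mu(x,\cdot)$ is nonincreasing, for every $x\in\G^*$. We denote by $\Lambda=\Lambda(\G)$ the supremum of the admissible numbers.
\end{Definition}

The next lemma combines the series representation of \cite{fk} with Pr\'ekopa's theorem \cite{p}, which states that integrating a log-concave function over some of its variables gives a log-concave function of the others. It is closely related to the fact that convolution preserves increasing hazard rates \cite{bmp}, and we claim no novelty for it.

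\begin{Lemma}\label{Llevy}
Let $n$ be a positive continuous function on $(0,\infty)$ with $\int_0^\infty(1\wedge t)n(t)\,dt<\infty$, and let $Y\ge0$ be a random variable with L\'evy density $n$, namely
\begin{equation}\label{LK}
\E e^{-\lambda Y}=\exp\Big(-\int_0^\infty(1-e^{-\lambda t})\,n(t)\,dt\Big),\qquad\lambda>0 .
\end{equation}
If $e^{\mu t}n(t)$ is nonincreasing and integrable at infinity, then $t\mapsto\E[e^{\mu Y};Y\le t]$ is log-concave.
\end{Lemma}
\begin{Proof}
The integrability assumption extends \eqref{LK} to $\lambda\ge-\mu$. Hence the law of $Y$, weighted by $e^{\mu Y}/\E e^{\mu Y}$, has L\'evy density $e^{\mu t}n(t)$, and it suffices to treat $\mu=0$.

The function $N(t)=\int_t^\infty n$ is then convex. So $f(y)=\inf\{t>0:N(t)\le y\}$ is convex on $(0,\infty)$, and $\{f>t\}$ has Lebesgue measure $N(t)$. Let $E_1,E_2,\dots$ be independent standard exponential variables. Their partial sums form a Poisson process, so by Campbell's formula $Y$ has the law of the increasing limit of
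\[
Y_r=g_r(E_1,\dots,E_r),\qquad g_r(z)=\sum_{i=1}^rf(z_1+\dots+z_i).
\]
Since $g_r$ is convex, $e^{-(z_1+\dots+z_r)}\mathbf 1_{\{g_r(z)\le t\}}$ is log-concave in $(z,t)\in(0,\infty)^r\times\R$. By Pr\'ekopa's theorem $\PP(Y_r\le t)$ is log-concave in $t$, and so is its limit $\PP(Y\le t)$.
\end{Proof}

A \emph{bridge} is an arc which lies on no cycle. The next proof adapts to networks the spectral decomposition of hitting times of one-dimensional diffusions (see \cite{k}).

\begin{Proposition}\label{Pbridge}
If $x\in\G^*$ is joined to $v_0$ by a path contained in bridges, then $P_\mu(x,\cdot)$ is log-concave for every $\mu\le\lambda_1$.
\end{Proposition}
\begin{Proof}
Take the path simple and parametrize it by $y\in[0,d(x)]$, starting at $v_0$. A point $y$ of the path which is interior to an arc $e_j$ disconnects $\G$. Let $\G_y$ be the closure of the component not containing $v_0$. Let $L_y$, $\lambda_k^y$, $b_k^y$ be the analogues of $L$, $\lambda_k$, $b_k$ on $\G_y$, with the Dirichlet condition at $y$. Extending test functions by zero in the Rayleigh quotient, we get $\lambda_k^y\ge\lambda_1$.

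On $\G_y$ we have $h_\lambda/h_\lambda(y)=1-\lambda(L_y+\lambda)^{-1}1$. Integrating the equation in \eqref{h} over $\G_y$ gives
\[
-\frac{h_\lambda'(y)}{h_\lambda(y)}
=\frac{\lambda}{\rho_j}\int_{\G_y}\frac{h_\lambda}{h_\lambda(y)}\,d\rho
=\frac1{\rho_j}\sum_k(b_k^y)^2\frac{\lambda\,\lambda_k^y}{\lambda+\lambda_k^y}
=\int_0^\infty(1-e^{-\lambda t})\,n_y(t)\,dt,
\]
where $n_y(t)=\rho_j^{-1}\sum_k(b_k^y\lambda_k^y)^2e^{-\lambda_k^yt}$. Note that $e^{\lambda_1t}n_y(t)$ is nonincreasing.

Now $-\log h_\lambda(x)$ is the integral over $[0,d(x)]$ of the bounded, piecewise continuous function $-h_\lambda'/h_\lambda$. Approximate it by Riemann sums whose nodes are independent of $\lambda$ and avoid the vertices. The $r$-th sum equals $-\log\E e^{-\lambda Y^{(r)}}$, where the L\'evy density of $Y^{(r)}$ is a finite positive combination of the $n_y$. Since the Laplace transforms converge, $Y^{(r)}$ converges in law to $\tau$. As $\tau$ has a density,
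\[
\E\big[e^{\mu Y^{(r)}};Y^{(r)}\le t\big]\longrightarrow P_\mu(x,t)\qquad\text{for all }t>0 .
\]
For $\mu<\lambda_1$ the left side is log-concave by Lemma \ref{Llevy}, hence so is the limit. The case $\mu=\lambda_1$ follows by letting $\mu\uparrow\lambda_1$.
\end{Proof}

On a general network we also need information on short times.

\begin{Proposition}\label{Psmall}
There is $\delta>0$ such that $p(x,\cdot)$ is log-concave on $(0,\delta]$ for every $x\in\G\setminus e_0$.
\end{Proposition}
The proof is given in the Appendix.

\begin{Theorem}\label{TL}\hfill
\begin{itemize}
\item[i)] For every network, $-\infty<\Lambda\le\lambda_1$, and $\mu$ is admissible if and only if $\mu\le\Lambda$.
\item[ii)] If $\G$ is a tree, then $\Lambda=\lambda_1$.
\item[iii)] If the underlying graph has a cycle, then for every $K>0$ it can be given lengths and integer weights such that $\Lambda<-K$.
\end{itemize}
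\end{Theorem}
\begin{Proof}
(i) The admissible set is closed, because log-concavity passes to pointwise limits. Let $\mu$ be admissible and $\varepsilon>0$. We omit $x$ and set $P_\mu=0$ for $t\le0$. An integration by parts gives
\[
\frac1{\eta_{\mu-\varepsilon}(t)}=\frac1{\eta_\mu(t)}\Big(1+\varepsilon\int_0^\infty e^{\varepsilon r}\,\frac{P_\mu(t-r)}{P_\mu(t)}\,dr\Big).
\]
Both factors are nondecreasing in $t$, so $\mu-\varepsilon$ is admissible.

Let $\mu>\lambda_1$. By Lemma \ref{Lq}, $\eta_\mu(x,t)\to\mu-\lambda_1>0$ as $t\to\infty$ for each $x$, whereas $\eta_\mu(x,1)\to0$ as $x\to v_0$. Hence $\mu$ is not admissible.

It remains to find one admissible number. With $\delta$ as in Proposition \ref{Psmall}, Lemma \ref{Lq} allows us to choose $\mu\le0$ such that $\mu+\pd_tq/q\le0$ on $\G\times[\delta,\infty)$. Points of $e_0$ are covered by Proposition \ref{Pbridge}. For $x\notin e_0$, put $f(t)=e^{\mu t}p(x,t)$. On $(0,\delta]$ the function $f$ is log-concave, so $1/\eta_\mu(t)=\int_0^tf(t-r)/f(t)\,dr$ is nondecreasing. On $[\delta,\infty)$ the function $f$ is nonincreasing, hence so is $\eta_\mu=f/P_\mu$. Thus $\mu$ is admissible.

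Part (ii) follows from (i) and Proposition \ref{Pbridge}. Part (iii) is proved in the Appendix.
\end{Proof}

\begin{Remark}\label{Rpar}
An arc of integer weight $N$ can be replaced by $N$ parallel arcs of weight $1$ and the same length. By \eqref{h}, this does not change $h_\lambda$, and hence leaves $p$, its decay rate $\lambda_1$ and $\Lambda$ unchanged. So both behaviors, $\Lambda=\lambda_1$ and $\Lambda<-K$, occur among the networks of \cite{ccm}.
\end{Remark}

\section{The Mean Field Game results}\label{S4}
We first reduce the fixed point problem to a scalar equation. For $x\in\G^*$ and finite $T\in[t_0,\Tm]$, set
\begin{equation}\label{AB}
A(x,T)=\int_0^Te^{\kappa c_T(t)}p(x,t)\,dt,\qquad
B(x,T)=\int_T^\infty e^{\kappa c_T(t\wedge\Tm)}p(x,t)\,dt,
\end{equation}
\[
R=\frac AB,\qquad G(T)=\int_{\G^*}\frac{R(x,T)}{1+R(x,T)}\,m_0(dx).
\]
We write $B_\infty$, $R_\infty$, $G_\infty$ for these functions when $\Tm=\infty$.

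\begin{Lemma}\label{LG}
The function $G$ is continuous. A time $T$ is an equilibrium if and only if one of the following holds:
\[
G(T)=\theta;\qquad T=t_0\text{ and }G(T)\ge\theta;\qquad T=\Tm<\infty\text{ and }G(T)\le\theta .
\]
\end{Lemma}
\begin{Proof}
The kernel of $e^{-tL}$ is $\sum_ke^{-\lambda_kt}\chi_k(x)\chi_k(y)$. By \eqref{bk}, its derivative at $y=v_0$ is $p(x,t)$. Since $\phi(\cdot,0)=A+B$, formulas \eqref{sol} and \eqref{F} give
\begin{equation}\label{FT}
F_T(s)=\int_{\G^*}\frac{\int_0^se^{\kappa c_T(t)}p(x,t)\,dt}{A(x,T)+B(x,T)}\,m_0(dx).
\end{equation}
The integrand lies in $[0,1]$, is continuous in $(T,s)$, and is strictly increasing in $s$. Hence $F_T(s)$ has the same properties. As $G(T)=F_T(T)$, the statement follows from the definition of $\Psi$.
\end{Proof}

\begin{Theorem}\label{T1}
Let $\Tm<\infty$ and $\kappa\ne0$. Then an equilibrium exists. If $\kappa>0$ and $c_2$, $c_3$ are nondecreasing, it is unique.
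\end{Theorem}
\begin{Proof}
If neither $t_0$ nor $\Tm$ is an equilibrium, then $G(t_0)<\theta<G(\Tm)$, and $G$ takes the value $\theta$ in between.

Under the additional assumptions, $e^{\kappa c_T(t)}$ is nondecreasing in $T$ while $T\ge t$, and $e^{\kappa c_T(t\wedge\Tm)}$ is nonincreasing in $T$ while $T\le t\wedge\Tm$. Since $p>0$, $A$ is strictly increasing in $T$ and $B$ is strictly decreasing. So $G$ is strictly increasing, and Lemma \ref{LG} gives uniqueness.
\end{Proof}

In the rest of the paper $\kappa<0$ and $\alpha,\gamma\ge0$. Only the products $\kappa c_i$ enter \eqref{AB}, so in the proofs we take $\kappa=-1$. For the costs \eqref{lin} and $\mu=\gamma-\alpha$, cancelling the common factor $e^{\alpha t_0-\gamma T}$ gives
\begin{equation}\label{Rlin}
R_\infty(x,T)=\frac{\int_0^Te^{\mu t-\alpha(t_0-t)^+}p(x,t)\,dt}{\int_T^\infty e^{\mu t-(\beta+\gamma)(t-T)}p(x,t)\,dt}.
\end{equation}
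By Lemma \ref{Lq}-(i), it follows that for every $x\in\G^*$
\begin{equation}\label{Rlim}
\lim_{T\to\infty}R_\infty(x,T)=\frac{\alpha+\beta+\lambda_1}{\mu-\lambda_1}\qquad\text{if }\mu>\lambda_1 .
\end{equation}

The next theorem determines when the meeting starts without being forced to by the horizon.

\begin{Theorem}\label{T2}
Let $\kappa<0$.
\begin{itemize}
\item[(a)] Assume that $|\kappa|(\gamma-\alpha)\le\lambda_1$ and that the costs belong to $\mathcal C(\alpha,\gamma)$. Then an equilibrium exists for every $\Tm\in(t_0,\infty]$, and every equilibrium satisfies
\[
T\le\overline T:=t_0+K\frac{\theta}{1-\theta},
\]
where $K$ depends only on $\G$ and $t_0$.
\item[(b)] Assume that $|\kappa|(\gamma-\alpha)>\lambda_1$ and that the costs are \eqref{lin}. For all $\beta$, $t_0$, $m_0$ there is $\theta_*<1$ such that, for $\theta>\theta_*$, there is no equilibrium if $\Tm=\infty$, and $\Tm$ is the only equilibrium if $\Tm<\infty$.
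\end{itemize}
\end{Theorem}
\begin{Proof}
(a) By Lemma \ref{Lq} there is $C=C(\G,t_0)$ with $C^{-1}\le e^{\lambda_1t}q\le C$ on $\G\times[t_0,\infty)$. For $t_0\le t\le T$ we have
\[
c_T(t)\le c_1(T-t_0)+(\gamma-\alpha)(T-t)\le c_1(T-t_0)+\lambda_1(T-t),
\]
while $c_T(t\wedge\Tm)\ge c_1(T-t_0)$ for $t\ge T$. Setting $D=\chi_1(x)e^{-c_1(T-t_0)-\lambda_1T}$, we obtain
\[
A\ge C^{-1}(T-t_0)D,\qquad B\le C\lambda_1^{-1}D .
\]
So $R\ge(T-t_0)/K$ with $K=C^2/\lambda_1$, and $G(T)>\theta$ for $T>\overline T$. By Lemma \ref{LG}, no such $T$ is an equilibrium. Existence follows from Theorem \ref{T1} if $\Tm<\infty$, and from Lemma \ref{LG} and the intermediate value theorem if $\Tm=\infty$.

(b) The function $G_\infty$ is continuous and less than $1$. By \eqref{Rlim} and dominated convergence, its limit at infinity is also less than $1$. Hence $\theta_*:=\sup G_\infty<1$. Since $c_T$ is nondecreasing on $[T,\infty)$, we have $B\ge B_\infty$, so $G\le\theta_*$ for every horizon. Lemma \ref{LG} concludes the proof.
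\end{Proof}

We turn to uniqueness. When $\kappa<0$, a later start gives the agents more time but can also induce them to slow down, and $A$ and $B$ need not be monotone in $T$. The key point is that their logarithmic derivatives are separated by $\eta_\mu-\gamma$, for a suitable $\mu$.

\begin{Lemma}\label{Lkey}
Let $\kappa=-1$, $\gamma-\alpha\le\Lambda$, and let the costs belong to $\mathcal C(\alpha,\gamma)$. For $x\in\G^*$, $T\ge t_0$ and $\mu=\gamma-c_1'(T-t_0)$,
\begin{equation}\label{key}
\frac{\pd_TA}{A}(x,T)\ \ge\ \eta_\mu(x,T)-\gamma\ >\ \frac{\pd_TB_\infty}{B_\infty}(x,T).
\end{equation}
\end{Lemma}
\begin{Proof}
We omit $x$ and write $P=P_\mu$, $\eta=\eta_\mu$. Since $\mu\le\gamma-\alpha\le\Lambda$, the function $\eta$ is nonincreasing by Theorem \ref{TL}. It is analytic, and it is not constant because $P(0+)=0$. Hence it is strictly decreasing.

\emph{First inequality.} Set
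\[
Q(t)=\int_0^te^{\gamma r-c_1(r-t_0)}p(r)\,dr=\int_0^t\zeta(r)P'(r)\,dr,\qquad
\zeta(r)=e^{(\gamma-\mu)r-c_1(r-t_0)} .
\]
The function $c_1$ is convex on $\R$ and $\gamma-\mu=c_1'(T-t_0)$, so $\zeta$ is nondecreasing on $[0,T]$. Thus $Q\le\zeta P$ there, and
\begin{equation}\label{Q}
Q'(t)=\eta(t)\zeta(t)P(t)\ge\eta(T)Q(t),\qquad0<t\le T .
\end{equation}
The function $k(r)=e^{\gamma r-c_3(r)}$ satisfies $k(0)=1$ and $k'\ge0$. For every $s\ge t_0$,
\[
e^{\gamma s}A(s)=\int_0^sk(s-t)Q'(t)\,dt=Q(s)+\int_0^sk'(r)Q(s-r)\,dr .
\]
Differentiating at $s=T$ and using \eqref{Q}, we get $\pd_TA+\gamma A\ge\eta(T)A$.

\emph{Second inequality.} For $t\ge T$ set $w(t)=e^{-\mu t-c_T(t)}$, so that $B_\infty=\int_T^\infty wP'\,dt$. By the convexity of $c_1$,
\[
-w'(t)=\big(\mu+c_1'(t-t_0)+c_2'(t-T)\big)w(t)\ge\big(\gamma+c_2'(t-T)\big)w(t)\ge0 .
\]
Differentiating \eqref{AB} gives $\pd_TB_\infty=-w(T)P'(T)+\int_T^\infty c_2'(t-T)\,wP'\,dt$. Therefore
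\begin{equation}\label{dB}
\pd_TB_\infty+\gamma B_\infty\le-w(T)P'(T)+\int_T^\infty(-w')P'\,dt .
\end{equation}
For $s>T$ we have
\[
w(s)P(s)+\int_T^s(-w')P\,dt=w(T)P(T)+\int_T^swP'\,dt .
\]
Both terms on the left are nonnegative, the second is nondecreasing in $s$, and the right side converges as $s\to\infty$. Hence $\ell=\lim_{s\to\infty}w(s)P(s)\ge0$ exists, and
\[
B_\infty=\ell-w(T)P(T)+\int_T^\infty(-w')P\,dt .
\]
We multiply this identity by $\eta(T)$, subtract \eqref{dB} and use $P'=\eta P$:
\[
(\eta(T)-\gamma)B_\infty-\pd_TB_\infty\ \ge\ \eta(T)\,\ell+\int_T^\infty(-w'(t))\,P(t)\,\big(\eta(T)-\eta(t)\big)\,dt .
\]
If $w$ is not constant the integral is positive. If $w$ is constant then $\ell>0$.
\end{Proof}

\begin{Theorem}\label{T3}
Let $\kappa<0$.
\begin{itemize}
\item[(a)] Assume that $|\kappa|(\gamma-\alpha)\le\Lambda$. For all costs in $\mathcal C(\alpha,\gamma)$ and all $t_0$, $\theta$ there is $T_*<\infty$ such that, for every $\Tm\in[T_*,\infty]$ and every probability measure $m_0$ on $\G^*$, there is exactly one equilibrium.
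\item[(b)] Assume that $|\kappa|(\gamma-\alpha)>\Lambda$. There are $\beta$, $t_0$, $\theta$ and a measure $m_0$ with a smooth density, supported inside one arc, such that the game with costs \eqref{lin} has at least three equilibria for all sufficiently large finite $\Tm$, and at least two for $\Tm=\infty$. If $|\kappa|(\gamma-\alpha)>\lambda_1$, then $\beta\ge0$ and $t_0>0$ may be prescribed arbitrarily.
\end{itemize}
\end{Theorem}
\begin{Proof}
(a) Since $\Lambda\le\lambda_1$, Theorem \ref{T2} shows that equilibria exist and lie in $[t_0,\overline T]$. By Lemma \ref{LG} it suffices to find $T_*>\overline T$ such that
\begin{equation}\label{goal}
\pd_T\log R>0\quad\text{on }\G^*\times[t_0,\overline T]\qquad\text{for all }\Tm\in[T_*,\infty],
\end{equation}
for then $G$ is strictly increasing on $[t_0,\overline T]$, whatever $m_0$ is. For $\Tm=\infty$ this is Lemma \ref{Lkey}. To pass to finite horizons, we extend the inequality to the compact set $\Omega=\G\times[t_0,\overline T]$.

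We have $A=\E_x[e^{-c_T(\tau)};\tau\le T]$ and
\[
\pd_TA=e^{-c_1(T-t_0)}p(x,T)-\E_x\big[c_3'(T-\tau)e^{-c_T(\tau)};\tau\le T\big].
\]
By Lemma \ref{Lq}, and since $\tau$ has no atom in $[t_0,\infty)$, both functions extend continuously to $\Omega$. Moreover $A>0$ on $\Omega$, and at $x=v_0$ we get $\pd_TA/A=-c_3'(T)\ge-\gamma$.

Next, $\widehat B=B/\chi_1$ is given by \eqref{AB} with $q$ in place of $p$, and
\[
\pd_T\widehat B=-e^{-c_1(T-t_0)}q(x,T)+\int_T^\infty c_2'\big((t\wedge\Tm)-T\big)\,e^{-c_T(t\wedge\Tm)}q(x,t)\,dt .
\]
Recall that $q\le Ce^{-\lambda_1t}$ for $t\ge t_0$ and that $c_2'$ is polynomially bounded. Hence $\widehat B>0$ and $\pd_T\widehat B$ are continuous on $\Omega$. As $\Tm\to\infty$ they converge uniformly on $\Omega$ to $\widehat B_\infty$ and $\pd_T\widehat B_\infty$, since the integrands change only for $t>\Tm$.

Fix $T$, take $\mu$ and $w$ as in Lemma \ref{Lkey} and its proof, and let $f(t)=e^{\mu t}q(v_0,t)$. As $\mu\le\lambda_1$, the function $f$ is strictly decreasing by Lemma \ref{Lq}-(ii). The computation which led to \eqref{dB} gives, at $x=v_0$,
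\begin{align*}
\pd_T\widehat B_\infty+\gamma\widehat B_\infty&\le-w(T)f(T)+\int_T^\infty(-w')f\,dt\\
&=-w(\infty)f(T)-\int_T^\infty(-w'(t))\big(f(T)-f(t)\big)\,dt<0 .
\end{align*}
Together with Lemma \ref{Lkey}, this shows that the continuous function $\pd_TA/A-\pd_T\widehat B_\infty/\widehat B_\infty$ is positive on all of $\Omega$. Its minimum is therefore positive, and uniform convergence gives \eqref{goal}.

(b) Let $\mu=\gamma-\alpha$. We first find $\beta$, a point $x\in\G^*$ and times $t_0<T_1<T_2$ such that
\begin{equation}\label{drop}
R_\infty(x,T_1)>R_\infty(x,T_2).
\end{equation}
Since $\mu$ is not admissible, $\eta_\mu(x,T_1)<\eta_\mu(x,T_2)$ for some $x$ and some $0<T_1<T_2$. By \eqref{Rlin},
\[
\frac{R_\infty(x,T_i)}{\beta+\gamma}\longrightarrow\frac1{\eta_\mu(x,T_i)}\qquad\text{as }t_0\to0,\ \beta\to\infty .
\]
So \eqref{drop} holds for small $t_0$ and large $\beta$.

If $\mu>\lambda_1$, we may instead fix any $\beta$, any $t_0$ and any $T_1>t_0$. As $x\to v_0$ we have $A(x,T_1)\to e^{-\gamma T_1}$ and $B_\infty(x,T_1)\to0$. Hence $R_\infty(x,T_1)$ exceeds the limit in \eqref{Rlim} for some $x$, and \eqref{drop} holds for large $T_2$.

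Choose $\theta$ such that $\theta/(1-\theta)$ lies strictly between the two sides of \eqref{drop}. By continuity this remains true for all $x$ in an open subinterval of some arc. Let $m_0$ have a smooth density supported in that subinterval. Then $G_\infty(T_1)>\theta>G_\infty(T_2)$. By dominated convergence, the same inequalities hold for $G$ when $\Tm$ is large. Lemma \ref{LG} now gives one equilibrium in $[t_0,T_1)$, one in $(T_1,T_2)$ and, if $\Tm<\infty$, one in $(T_2,\Tm]$.
\end{Proof}

Theorems \ref{TL}, \ref{T2} and \ref{T3} show that on a tree the two thresholds coincide.

\begin{Corollary}\label{Ctree}
Let $\G$ be a tree, $\kappa<0$ and $\Tm=\infty$. The following are equivalent:
\begin{itemize}
\item[i)] $|\kappa|(\gamma-\alpha)\le\lambda_1$;
\item[ii)] for all costs in $\mathcal C(\alpha,\gamma)$ and all $t_0$, $\theta$, $m_0$ there is at least one equilibrium;
\item[iii)] for all costs in $\mathcal C(\alpha,\gamma)$ and all $t_0$, $\theta$, $m_0$ there is at most one equilibrium.
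\end{itemize}
\end{Corollary}

In \cite{ccm} the equilibrium is computed by iterating a discretization of $\Psi$. For the exact map and minimizing agents, a standard monotone iteration argument now gives global convergence.

\begin{Corollary}
In the setting of Theorem \ref{T3}-(a), let $T_*\le\Tm<\infty$ and let $c_2$, $c_3$ be convex. Then, for every $T\in[t_0,\Tm]$, the iterates $\Psi^n(T)$ converge monotonically to the equilibrium.
\end{Corollary}
\begin{Proof}
The function $r\mapsto c_2(r)+c_3(-r)$ is convex. So, for $T<T'$, the ratio $e^{-c_{T'}(t\wedge\Tm)}/e^{-c_T(t\wedge\Tm)}$ is nondecreasing in $t$. By \eqref{FT}, $F_{T'}\le F_T$, and hence $\Psi(T')\ge\Psi(T)$. The map $\Psi$ is also continuous, because $F_T(s)$ is jointly continuous and strictly increasing in $s$. The iterates are therefore monotone and their limit is a fixed point.
\end{Proof}

\begin{Remark}\label{Rhor}
The condition $\Tm\ge T_*$ cannot be dropped, on any network and for any $\alpha$, $\gamma$. Fix $\Tm<\infty$, $\kappa=-1$, $m_0=\delta_x$ and the costs \eqref{lin}. At $T=\Tm$,
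\[
\pd_T\log R=\frac{\pd_TA}{A}+\frac{p(x,\Tm)}{\PP_x(\tau>\Tm)}-\beta,
\]
and the first two terms do not depend on $\beta$. For large $\beta$ the function $G$ is strictly decreasing near $\Tm$, and a suitable $\theta$ gives at least three equilibria.
\end{Remark}

\begin{Remark}
Taking $\beta=0$ in the last assertion of Theorem \ref{T3} shows that the uniqueness criterion $c_2\equiv0$ of \cite[Proposition 4.1]{ccm} depends on the sign of $\kappa$. For minimizing agents it fails on every network.
\end{Remark}

\section{Examples}\label{S5}
\subsection{Example 1: explicit thresholds}
Take the running cost $\frac12a^2$, so that $\kappa=-\frac12$. On a segment of length $l$, with $v_0$ at one end, $\lambda_1=\pi^2/(4l^2)$. The conditions in Theorems \ref{T2}-(a) and \ref{T3}-(a) both read
\[
\gamma-\alpha\le\frac{\pi^2}{2l^2}.
\]
On a star with $n+1\ge2$ arcs of length $l$ and weight $1$, with $v_0$ at one of the tips, they read $\gamma-\alpha\le2l^{-2}\arctan^2(1/\sqrt n)$.

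The simplest network allowed in \cite{ccm} consists of a stem of length $l_0$ joining $v_0$ to a cycle of length $l$. We regard the cycle as two parallel arcs of length $l/2$. By Remark \ref{Rpar} this network is equivalent to a weighted tree. Hence $\Lambda=\lambda_1=k^2$, where $k$ is the least positive root of
\[
2\tan(kl_0)\tan(kl/2)=1,
\]
and both conditions read $\gamma-\alpha\le2k^2$.

\subsection{Example 2: the half-line}
The model of \cite{sgu} is posed on a half-line, with $\Tm=\infty$, the costs \eqref{lin} and $\gamma<\alpha$. After a rescaling of space, the arrival law is \eqref{FT} with some $\kappa<0$ and
\[
p(x,t)=\frac{x}{\sqrt{4\pi t^3}}\,e^{-x^2/(4t)},\qquad x>0 .
\]
\begin{Corollary}\label{Chalf}
On the half-line, let $\kappa<0$, $\Tm=\infty$, and let the costs be \eqref{lin} with $\gamma\le\alpha$. For all $\beta$, $t_0$, $\theta$ and every probability measure $m_0$ on $(0,\infty)$ there is exactly one equilibrium.
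\end{Corollary}
\begin{Proof}
The hitting time has Laplace transform $e^{-x\sqrt\lambda}$, hence L\'evy density $x(4\pi t^3)^{-1/2}$. By Lemma \ref{Llevy}, $P_\mu(x,\cdot)$ is log-concave for $\mu=\gamma-\alpha\le0$. For the costs \eqref{lin}, the proof of Lemma \ref{Lkey} uses only this property and the fact that $p(x,\cdot)$ is a positive analytic probability density. So $G_\infty$ is strictly increasing. In \eqref{Rlin} the numerator increases with $T$ and the denominator is at most $\PP_x(\tau>T)$. Hence $G_\infty(T)\to1$ as $T\to\infty$. The characterization in Lemma \ref{LG} depends only on \eqref{FT}, and it gives the result.
\end{Proof}

\section{Appendix}
\begin{Proofc}{Proof of Prop. \ref{Psmall}}
We use an expansion over walks in the manner of Roth \cite{r} (see also \cite{kps}). By continuity it suffices to treat points $x\notin e_0$ which are not vertices. Note that $d(x)\ge l_0$. The constant $C$ depends only on $\G$.

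\emph{Step 1: the expansion.} A walk $\omega$ is a finite sequence of consecutive oriented arcs, the first of which is $e_0$ leaving $v_0$. Its coefficient $a_\omega$ is a product with one factor for each passage from an arc to the next. The factor is $-1$ for a reflection at $v_0$, and
\[
\frac{2\rho_j}{\sum_{k\in Inc_i}\rho_k}-\delta_{jj'}
\]
for a passage from $e_j$ to $e_{j'}$ at $v_i\ne v_0$. A shortest path never turns back, so its coefficient is positive.

Let $W(x)$ be the set of walks whose last arc contains $x$. For $\omega\in W(x)$, let $\ell_\omega(x)\ge d(x)$ be the length travelled when $x$ is reached on the last arc. The walks with $n$ arcs satisfy $\sum|a_\omega|\le C^n$ and $\ell_\omega\ge(n-1)\min_jl_j$. Hence, for large $\lambda$, the series
\[
\sum_{\omega\in W(x)}a_\omega e^{-\sqrt\lambda\,\ell_\omega(x)}
\]
converges absolutely, together with its derivatives in $x$. We check that it solves \eqref{h}. Group each walk arriving at a vertex with its continuations by one arc. At $v_i\ne v_0$ each group is continuous and satisfies \eqref{kir}. At $v_0$ each group vanishes, and the walk with a single arc contributes $1$. So the series equals $h_\lambda(x)$. Inverting the Laplace transform term by term gives
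\begin{equation}\label{walk}
p(x,t)=\frac{e^{-d(x)^2/(4t)}}{\sqrt{4\pi t^3}}\,Z(x,t),\qquad
Z=\sum_{\omega\in W(x)}a_\omega\ell_\omega e^{-z_\omega},\qquad z_\omega=\frac{\ell_\omega^2-d^2}{4t}\ge0 .
\end{equation}
For $t\le1$ and $r=0,1,2$ we have $|t^r\pd_t^re^{-z_\omega}|\le Ce^{-z_\omega/2}\le Ce^{-(\ell_\omega^2-d^2)/8}$. This gives a summable majorant independent of $x$ and $t$. In particular $|\pd_t^2Z|\le Ct^{-2}$.

\emph{Step 2: $Z$ is bounded below by a positive constant for small $t$, uniformly in $x$.} It suffices to prove $\liminf Z(x_n,t_n)>0$ whenever $t_n\to0$ and the points $x_n$ lie inside one arc $e\ne e_0$ and converge to some $x_*$. Extend each $\ell_\omega$ continuously to the closed arc, and let $W_*$ be the finite set of walks with $\ell_\omega(x_*)=d(x_*)$. By dominated convergence the other walks contribute $o(1)$, so
\[
Z(x_n,t_n)=d(x_*)\,\sigma_n+o(1),\qquad\sigma_n=\sum_{\omega\in W_*}a_\omega e^{-z_\omega(x_n,t_n)} .
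\]
For large $n$ every shortest path to $x_n$ belongs to $W_*$, and it has $z_\omega=0$.

If $x_*$ is interior to $e$, all the walks of $W_*$ are shortest paths to $x_*$. Hence $\sigma_n\ge\min_{W_*}a_\omega>0$.

Let now $x_*=v_i$ be an endpoint of $e$, and let $y_n\to0$ be the distance from $x_n$ to $v_i$ along $e$. Then $W_*=W^-\cup W^+$, where:
\begin{itemize}
\item $W^-$ consists of the shortest paths to $v_i$ whose last arc is $e$, and for these $\ell_\omega(x_n)=d(v_i)-y_n$;
\item $W^+$ consists of all the shortest paths to $v_i$, continued along $e$, and for these $\ell_\omega(x_n)=d(v_i)+y_n$.
\end{itemize}
Let $a^\pm$ be the sum of the coefficients over $W^\pm$. Denoting by $e_{j(\omega)}$ the last arc of $\omega$, we have
\[
a^-+a^+=\sum_{\omega\text{ shortest path to }v_i}a_\omega\,\frac{2\rho_{j(\omega)}}{\sum_{k\in Inc_i}\rho_k}>0 .
\]
If $W^-$ is empty, then $\sigma_n=a^+>0$. Otherwise $a^->0$ and $\sigma_n=a^-+s_na^+$ with $s_n\in[0,1]$, so $\sigma_n\ge\min\{a^-,a^-+a^+\}>0$.

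\emph{Step 3.} By \eqref{walk} and the two previous steps, for small $t$ and uniformly in $x$,
\[
\pd_t^2\log p\le-\frac{d(x)^2}{2t^3}+\frac3{2t^2}+\frac{\pd_t^2Z}{Z}\le-\frac{l_0^2}{2t^3}+\frac C{t^2}<0 .
\]
\end{Proofc}

\begin{Proofc}{Proof of Theorem \ref{TL}-(iii)}
We construct a point from which the process either reaches $v_0$ almost at once or has to cross a long arc.

Fix a cycle, and a path from $v_0$ which meets the cycle only at its final vertex. Let $z$ be another vertex of the cycle, and let $e'$, $e''$ be the two arcs of the cycle incident to $z$. Let $\Sigma$ be the union of the path and of the remaining arcs of the cycle. Then $\Sigma$ is connected, contains $v_0$ and the other endpoints of $e'$ and $e''$, and does not contain $z$.

For a large integer $N$, give length $N^{-2}$ to the arcs of $\Sigma$, length $N^{-1/2}$ to $e''$ and length $1$ to all the other arcs. Give weight $N$ to $e'$ and weight $1$ to all the other arcs. Let $x_N$ be the midpoint of $e''$.

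Fix $\lambda>0$. The function $h=h_\lambda$ minimizes $\int_\G(|\pd_xh|^2+\lambda h^2)\,d\rho$ under the constraint $h(v_0)=1$. Comparison with the constant $1$ gives $\int_\G|\pd_xh|^2d\rho=O(N)$. By the Cauchy--Schwarz inequality, $h=1+O(N^{-1/2})$ on $\Sigma$.

Since $0<h\le1$ and $\pd_x^2h=\lambda h$, we have $|\pd_xh|\le l_j^{-1}+\lambda l_j$ on each arc $e_j$. The Kirchhoff condition at $z$ then shows that the derivative of $h$ at $z$ along $e'$ is $O(N^{-1/2})$. Solving the equation on $e'$ gives $h(z)\to1/\cosh\sqrt\lambda$. On $e''$ the function $h$ differs from an affine function by $O(1/N)$. Therefore
\[
h_\lambda(x_N)\longrightarrow\frac12\Big(1+\frac1{\cosh\sqrt\lambda}\Big)\qquad\text{for every }\lambda>0 .
\]
It follows that $P_0(x_N,t)\to\frac12(1+H(t))$ for all $t>0$, where $H$ is the distribution function of the exit time of $\sqrt2\,W$ from $(-1,1)$.

By Markov's inequality, $H(t)\le e/\cosh(t^{-1/2})=o(t)$ as $t\to0$. So $\log(1+H)$ is positive for $t>0$ and is $o(t)$ at the origin, and it cannot be concave. Hence, for large $N$, the number $0$ is not admissible, and $\Lambda<0$ by part (i). Finally, multiplying all the lengths by $s$ multiplies $\tau$ by $s^2$ and $\Lambda$ by $s^{-2}$. Taking $s$ small gives $\Lambda<-K$.
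\end{Proofc}

\end{document}
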